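# Contextual Concave Bandits: The Price of the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with $n$ arms on a line. The mean reward lies in $[0,1]$, is concave in the arm, and is Hölder smooth of known order $\beta>0$ in a $p$-dimensional context. For equally spaced arms and i.i.d. contexts, we show that the worst-case number of samples needed to learn an $\varepsilon$-optimal policy is, up to logarithmic factors,

$$\varepsilon^{-2-p/\beta}\cdot\min\{n,\varepsilon^{-1/2}\}^{\max\{0,\,1-2/\beta\}}.$$

We also determine the minimax regret up to logarithmic factors. The upper bounds hold for any spacing of the arms. The regret bound holds against adversarial contexts, and for fixed $p$ and $\beta$ it is attained in polynomial time.

# 1 Introduction

## 1.1 Overview of Known Results

Finding an $\varepsilon$-optimal arm among $n$ unrelated arms with probability $1-\delta$ takes $\Theta(n\varepsilon^{-2}\log(1/\delta))$ samples [2, 3]. Unimodality alone does not remove the linear dependence on $n$ [4], but concavity does. Szögi [1] proved that

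$$\mathcal O\big(\varepsilon^{-2}((\log n)^2+\log n\cdot\log(1/\delta))\big)$$

samples suffice for $n$ concave arms. For bounded concave functions on an interval, Carpentier et al. [5] obtained the rate $\varepsilon^{-2}$ at constant confidence, with no logarithmic factor.

The thesis [1] ends by asking whether concavity can also be exploited when the rewards depend on an observed context. For example, a seller may choose among $n$ prices after seeing some features of the customer. Does the number of prices still matter only logarithmically?

Two lines of work are close to this question.

The first treats smooth contexts without a shape constraint. For two arms and no margin condition, the regret is of order $T^{(\beta+p)/(2\beta+p)}$. See Rigollet and Zeevi [6] for $\beta\le1$, and Hu, Kallus and Mao [7] for $\beta\ge1$ under regularity conditions on the contexts and the decision regions.

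The second treats concave rewards. Akhavan et al. [8] obtained the same rate for a convex set of actions in any dimension when $\beta\le1$, by running a separate concave bandit algorithm on each cell of a grid. Chen and Rakhlin [9] studied the Lipschitz case under privacy constraints, and Li and Laber [10] used concavity in a Gaussian process model. For $\beta>1$ the best arm can change substantially within a cell of the relevant size, so the cell-by-cell reduction no longer applies. To our knowledge, the dependence on $n$ in this range has not been determined.

## 1.2 Contributions of the Paper

We answer the question for every $n$, $p$ and $\beta$, assuming means in $[0,1]$ and subgaussian noise. The following rates are tight up to logarithmic factors for equally spaced arms. The upper bounds hold for every spacing.

- With i.i.d. contexts, the sample complexity of learning an $\varepsilon$-optimal policy is
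$$\varepsilon^{-2-p/\beta}\min\{n,\varepsilon^{-1/2}\}^{\max\{0,\,1-2/\beta\}}.$$
The arms are therefore free when $\beta\le2$. When $\beta>2$ they cost $n^{1-2/\beta}$, until $n$ reaches $\varepsilon^{-1/2}$.

- The minimax regret is $T^{(\beta+p)/(2\beta+p)}$ for $\beta\le2$. For $\beta>2$ it is
$$\min\Big\{n^{\frac{\beta-2}{2\beta+p}}\,T^{\frac{\beta+p}{2\beta+p}},\ \ T^{\frac{3\beta+2p-2}{5\beta+2p-2}}\Big\}.$$
For fixed $p$ and $\beta$, a polynomial-time algorithm attains it against adversarial contexts.

- If the reward is linear in a context of fixed dimension at least two, the worst-case regret is $\min\{\sqrt{nT},T^{3/5}\}$. For $n\le T^{1/5}$ this is the rate already available without concavity [11].

Here is where the exponent comes from. At accuracy $\varepsilon$, the contexts are resolved into cells of side $r=\varepsilon^{1/\beta}$. To move the optimum across $n$ concave arms in steps that matter, the reward must change by $n^2\varepsilon$. A $\beta$-smooth function can make such a sweep once per distance $rn^{2/\beta}$, so a cell sees $n^{1-2/\beta}$ different optimal arms.

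The main step, Theorem 2, proves that no reward function is worse than this on average, in any context dimension. Theorem 1 shows that the learner pays only for the arms that each cell needs, even though it does not know which ones they are.

Several ingredients come from earlier work. The exploration kernel is a discrete version of the one-dimensional kernel of Bubeck, Eldan and Lee [12]. The weight update follows Winnow [13] and specialist algorithms [14], and letting hypotheses bid their predicted reward appears in [15]. Lemma 2 uses the parametrization of Minty [16], in the manner of Dudley's polytope approximation [17]. Lemma 3 uses barycentric spanners [18]. Lemma 5 is a form of Yomdin's Remez inequality for discrete sets [19], for which we give a direct proof.

# 2 Definitions

## 2.1 Contextual Bandits with a Concave Structure

The arm set $\mathcal A$ is known. It is either a finite subset of $[0,1]$ containing $0$ and $1$, with $n=|\mathcal A|$, or the whole interval, with $n=\infty$. We call the arms *equally spaced* if $\mathcal A=\{0,\frac1{n-1},\dots,1\}$ or $\mathcal A=[0,1]$.

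In round $t$ the learner sees a context $x_t\in[0,1]^p$, chooses $A_t\in\mathcal A$, and observes $Y_t=f(x_t,A_t)+\xi_t$. Unless stated otherwise, $x_t$ may depend on the whole past.

**Assumption 1.** *For every $x$, the function $f(x,\cdot)$ is concave and takes values in $[0,1]$.*

**Assumption 2.** *Let $\beta>0$ be known and $k=\lceil\beta\rceil-1$. For every $a$, the partial derivatives of $f(\cdot,a)$ of order at most $k$ are bounded by $1$. Those of order $k$ are $(\beta-k)$-Hölder with constant $1$.*

**Assumption 3.** *Given the past, $x_t$ and $A_t$, the noise $\xi_t$ is centered and $1$-subgaussian.*

Let $V(x)=\sup_a f(x,a)$ and $\Delta(x,a)=V(x)-f(x,a)$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta(x_t,A_t)$.

**Definition 1.** *Suppose that the contexts are i.i.d. copies of $X$. A possibly randomized policy $\pi$ is $\varepsilon$-optimal if $\mathbb E\,\Delta(X,\pi(X))\le\varepsilon$. An algorithm is $(\varepsilon,\delta)$-PAC with sample complexity $T$ if it stops within $T$ rounds and outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

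We put

$$\theta=\max\{0,1-2/\beta\},\qquad H(\varepsilon)=\varepsilon^{-p/\beta}\min\{n,\varepsilon^{-1/2}\}^{\theta},$$

and let $\varepsilon_T\in[T^{-1/2},1]$ be the solution of $T\varepsilon^2=H(\varepsilon)$. Then $T\varepsilon_T$ is the regret rate stated in Section 1.2.

Constants, including those in $\lesssim$ and $\mathcal O$, depend only on $p$ and $\beta$. The symbol $\tilde{\mathcal O}$ also hides a power of $\log T$ or of $\log(1/(\varepsilon\delta))$, but no dependence on $n$.

## 2.2 Reduction to a Grid

Fix $\varepsilon\in(0,1]$. If $\mathcal A$ is finite, extend $f(x,\cdot)$ to $[0,1]$ by linear interpolation. The learner can pull any point of $[0,1]$ by randomizing between its two neighbours in $\mathcal A$. This preserves $V$ and Assumptions 1 and 2, and makes the noise $\sqrt2$-subgaussian.

Now keep only $K=\lceil1/\varepsilon\rceil+1$ equally spaced points, numbered $1,\dots,K$. This lowers $V$ by at most $2\varepsilon$. Indeed, if $a\le1/2$, the first grid point to the right of $a$ is a convex combination of $a$ and $1$ with weight at most $2\varepsilon$ on $1$. The case $a>1/2$ is symmetric.

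If $n$ is finite, the interpolated function has a maximizer in $\mathcal A$, and one of the grid points next to it is optimal on the grid. We can therefore fix an optimal grid arm $a^*(x)$ for every $x$ so that **$a^*$ takes at most $2n$ values**.

In Sections 3 and 4, the arms, $V$ and $\Delta$ all refer to this grid.

# 3 Auction Algorithm

A *bidder* $b$ consists of an arm $i_b$ and a known bid function $u_b$ from contexts to $[0,1]$. It is *honest* if $u_b(x)\le f(x,i_b)$ for every $x$. The algorithm receives a large set $\mathcal B$ of bidders and does not know which of them are honest.

## 3.1 Algorithm

Let $T\ge3$, $B=1+2\sqrt{\log T}$ and $\Gamma=6+2\log K$.

For $\mu\in[1,K]$ and an arm $i$, define a distribution $\kappa_i$ on the arms as follows. Draw a uniform point of the segment between $\mu$ and $i$, and round it at random to a neighbouring integer, without bias.

**Algorithm 1**

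**Input:** a set $\mathcal B$ of at least two bidders and a number $N\ge1$.

Set $w_b=1/|\mathcal B|$ for every $b$, and $\eta=\frac1{3B}\min\big\{1,\sqrt{N\log|\mathcal B|/(T\Gamma)}\big\}$. In each round, with context $x$:

1. Let the price $v$ be the smallest $v\ge0$ such that the bidders with $u_b(x)>v$ have total weight at most $1$.
2. Give share $s_b=1$ to those bidders. If $v>0$, give the bidders with $u_b(x)=v$ a common share in $[0,1]$ such that $\sum_bs_bw_b=1$. All other shares are $0$.
3. Put $\rho_b=s_bw_b$. Give the remaining probability $\rho_0=1-\sum_{b\in\mathcal B}\rho_b$ to a dummy bidder $0$ with arm $i_0=1$.
4. Let $\mu=\sum_b\rho_bi_b$ and $q=\sum_b\rho_b\kappa_{i_b}$, where both sums include the dummy. Pull $A\sim q$, and let $Z$ be the reward clipped to $[-B,B]$.
5. For each $b$ with $\rho_b>0$, put
$$\hat g_b=B-(B-Z)\Big(\frac{2\kappa_{i_b}(A)}{q(A)}-1\Big).$$
If $b\in\mathcal B$, multiply $w_b$ by $\exp(\eta s_b(\hat g_b-v))$.

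## 3.2 Bounding the Regret

**Theorem 1.** *Suppose that Assumption 1 holds on the grid and that the noise is $\sqrt2$-subgaussian. Suppose that a set $\mathcal H\subseteq\mathcal B$ of at most $N$ honest bidders satisfies $\max_{b\in\mathcal H}u_b(x)\ge V(x)-\varepsilon'$ for every $x$. Then, with an absolute constant $C$, Algorithm 1 has*

$$R_T\le\varepsilon'T+C\sqrt{NT\,\log|\mathcal B|\,\log K\,\log T}.$$

The proof needs two properties of the kernel. We write $\langle q,g\rangle=\sum_jq(j)g(j)$.

**Lemma 1.** *In every round:*

*(a) $2\langle\kappa_i,g\rangle-\langle q,g\rangle\ge g(i)$ for every concave $g$ and every arm $i$;*

*(b) $\sum_j\max_i\kappa_i(j)\le\Gamma$.*

*Proof.* Extend $g$ by linear interpolation. Concavity on the segment gives $\langle\kappa_i,g\rangle\ge(g(i)+g(\mu))/2$. The mean of $q$ is $\mu$, so $g(\mu)\ge\langle q,g\rangle$ by Jensen's inequality. This proves (a).

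At most four arms have $|j-\mu|<2$. For any other arm, $\kappa_i(j)>0$ implies $|i-\mu|>|j-\mu|-1$. Hence $\kappa_i(j)\le1/|i-\mu|\le1/(|j-\mu|-1)$. These bounds sum to at most $1+\log K$ on each side of $\mu$. □

*Proof of Theorem 1.* The claim is trivial if $N\log|\mathcal B|\ge T\Gamma$, so assume the opposite. Consider one round, and condition on the past and on $x$.

Let $\tilde f(j)=\mathbb E[Z\mid A=j]$. The subgaussian tail bound gives

$$|\tilde f(j)-f(x,j)|\le\int_{B-1}^\infty e^{-y^2/4}\,dy\le1/T.$$

If $\rho_b>0$, then $q$ is positive on the support of $\kappa_{i_b}$. By Lemma 1(a),

$$\mathbb E\hat g_b=2\langle\kappa_{i_b},\tilde f\rangle-\langle q,\tilde f\rangle\ge f(x,i_b)-3/T.\tag{1}$$

Including the dummy, $\sum_b\rho_b\hat g_b=Z$. The dummy has positive probability only when $v=0$, and then $\mathbb E\hat g_0\ge-3/T$ by (1). Therefore

$$\sum_{b\in\mathcal B}\rho_b\,\mathbb E(\hat g_b-v)\le\mathbb Ef(x,A)-v+4/T.\tag{2}$$

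Next, $\hat g_b-v$ is the difference of $2B-Z-v\in[0,3B]$ and $2(B-Z)\kappa_{i_b}(A)/q(A)\ge0$. Thus $\hat g_b-v\le3B$, and Lemma 1(b) gives

$$\sum_{b\in\mathcal B}\rho_b\,\mathbb E(\hat g_b-v)^2\le9B^2+16B^2\sum_{j:q(j)>0}\frac{\sum_b\rho_b\kappa_{i_b}(j)^2}{q(j)}\le18B^2\Gamma.\tag{3}$$

Every bidder satisfies $s_b(u_b(x)-v)=\max\{u_b(x)-v,0\}$. Honesty and (1) then imply

$$\sum_{b\in\mathcal H}s_b\,\mathbb E(\hat g_b-v)\ge V(x)-\varepsilon'-v-3N/T,\tag{4}$$

where terms with $s_b=0$ are read as zero.

Consider the potential

$$\Phi=\sum_{b\in\mathcal B}w_b-\sum_{b\in\mathcal H}\log w_b.$$

It is nonnegative, and initially it is at most $1+N\log|\mathcal B|$. Every exponent in the update is at most $3B\eta\le1$, and $e^y\le1+y+y^2$ for $y\le1$. By (2)–(4), the expected change of $\Phi$ in the round is at most

$$-\eta\,\mathbb E\Delta(x,A)+\eta\Big(\varepsilon'+\frac{3N+4}{T}\Big)+18\eta^2B^2\Gamma.$$

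The price has cancelled. Summing over the rounds gives

$$R_T\le\varepsilon'T+3N+4+\frac{1+N\log|\mathcal B|}{\eta}+18\eta B^2\Gamma T.$$

Substituting $\eta$ completes the proof. □

# 4 The Number of Arms Needed in a Cell

Let $r\le1$ be a power of $1/2$, let $\varepsilon=r^\beta$, and use the grid of Section 2.2. We assign the faces of dyadic cubes so that the cubes of each size partition $[0,1]^p$. The cubes of side $r$ are called *cells*. We write $f_i=f(\cdot,i)$ and $\mathsf L=\log(3/\varepsilon)$.

**Definition 2.** *Fix a sufficiently large constant $C_0$. A menu for a set $S$ of contexts is a set of arms that contains, for every $x\in S$, an arm $i$ with $\Delta(x,i)\le C_0\varepsilon$. We let $\mathcal N(S)$ be the sum, over all cells $Q$, of the smallest size of a menu for $S\cap Q$.*

Note that $\mathcal N$ is subadditive.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C$ such that*

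$$\mathcal N([0,1]^p)\lesssim H(\varepsilon)\,\mathsf L^C.$$

We prove four lemmas first. The first three bound $\mathcal N$ on a cube where the arms differ by a function with small derivatives. The fourth shows that arms which cross often do differ by such a function.

## 4.1 Arms with Small Differences

**Lemma 2.** *Let $W$ be a dyadic cube of side $\ell\ge r$, let $I$ be a set of arms, and let $1<\tau\le2$ and $\Lambda>0$. Suppose that every $h=f_i-f_j$ with $i,j\in I$ satisfies, on $W$,*

$$|\nabla h|\le\Lambda\ell^{\tau-1},\qquad|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\Lambda|y-x|^\tau.$$

*Then $S=\{x\in W:a^*(x)\in I\}$ can be split into $\mathcal O((\ell/r)^p)$ classes, each inside one cell, such that $\Delta(x,a^*(y))\le14\Lambda r^\tau$ whenever $x$ and $y$ are in the same class.*

*Proof.* Fix $i'\in I$ and put $F_i=f_i-f_{i'}$. For $x\in S$, let $g(x)$ be the gradient of $F_i$ at $x$, where $i=a^*(x)$.

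Take $x,y\in S$ with optimal arms $i$ and $j$. Then

$$
\begin{aligned}
\Delta(x,j)+\Delta(y,i)&=F_i(x)-F_i(y)+F_j(y)-F_j(x)\\
&\le\langle g(x)-g(y),x-y\rangle+2\Lambda|x-y|^\tau.
\end{aligned}
$$

Put $\lambda=\Lambda r^{\tau-2}$ and $\Psi(x)=x+g(x)/(3\lambda)$. Since $\Lambda|x-y|^\tau\le\lambda(r^2+|x-y|^2)$, we obtain

$$\Delta(x,j)+\Delta(y,i)+\lambda|x-y|^2\le3\lambda\langle\Psi(x)-\Psi(y),x-y\rangle+2\lambda r^2.\tag{5}$$

We have $|g|/\lambda\le\ell^{\tau-1}r^{2-\tau}\le\ell$, so $\Psi(S)$ lies in a ball of radius $\mathcal O(\ell)$. Partition this ball into $\mathcal O((\ell/r)^p)$ sets of diameter at most $r$.

If $\Psi(x)$ and $\Psi(y)$ lie in the same set, then (5) gives $|x-y|\le4r$. Using (5) again gives $\Delta(x,j)\le14\lambda r^2$. Each preimage meets $\mathcal O(1)$ cells, and splitting it along them gives the classes. □

**Lemma 3.** *Let $S$ be a subset of a cell, and suppose that $\Delta(x,a^*(y))\le\omega$ for all $x,y\in S$, where $\omega>0$. Then $S$ has a menu of size $\mathcal O\big((1+\sqrt{\omega/\varepsilon})\,\mathsf L\big)$.*

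*Proof.* Let $J$ be the smallest interval of arms containing $a^*(S)$. The function $\Delta(x,\cdot)$ is convex, so $0\le\Delta(x,i)\le\omega$ for all $x\in S$ and $i\in J$.

Let $\phi(x)$ be the vector of the $D=\binom{p+k}{k}$ monomials of degree at most $k$. Choose $x^1,\dots,x^{D'}\in S$ such that the vectors $\phi(x^d)$ form a basis of the span of $\phi(S)$, with absolute determinant at least half of the supremum over such bases. By Cramer's rule, $\phi(x)=\sum_d\lambda_d(x)\phi(x^d)$ on $S$, with $|\lambda_d(x)|\le2$. Taylor's theorem on the cell gives

$$f(x,i)=\sum_d\lambda_d(x)f(x^d,i)+\mathcal O(\varepsilon)\qquad\text{for all }x\in S\text{ and all }i.\tag{6}$$

The function $G(i)=\sum_d\Delta(x^d,i)$ is convex, and on $J$ it takes values in $[0,\Omega]$, where $\Omega=D\omega$. We will cut $J$ into pieces with integer endpoints, on each of which $G$ is within $\varepsilon$ of its chord.

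First cut $J$ at its middle and at distances $1,2,4,\dots$ from each end towards the middle. This gives $\mathcal O(\mathsf L)$ blocks. The two end blocks have length one and need no further cuts. Any other block has length at most some $\lambda$ and is at distance at least $\lambda$ from both ends of $J$. By convexity, the slopes of $G$ on it lie in $[-\Omega/\lambda,\Omega/\lambda]$.

Put $m=\lceil\sqrt{\Omega/\varepsilon}\rceil$. The slopes are monotone, so $\mathcal O(m)$ cuts split the block into pieces of length at most $\max\{1,\lambda/m\}$ on which the slope varies by at most $\Omega/(\lambda m)$. On a piece of length one there is no chord error. On any other piece the error is at most $\Omega/m^2\le\varepsilon$.

The chord errors of the concave functions $f(x^d,\cdot)$ are nonnegative and add up to the chord error of $-G$. By (6), every $f(x,\cdot)$ with $x\in S$ is therefore within $\mathcal O(\varepsilon)$ of its chord on every piece. In particular, one endpoint of the piece containing $a^*(x)$ has gap $\mathcal O(\varepsilon)$ at $x$. The endpoints of the pieces form the required menu. □

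**Lemma 4.** *Let $\beta>2$ and $M\ge1$. Let $W$ be a dyadic cube of side $\ell\ge r$ and $I$ a set of arms. Suppose that every $h=f_i-f_j$ with $i,j\in I$ satisfies*

$$\ell|\nabla h|+\ell^2\|\nabla^2h\|\le M\ell^\beta\quad\text{on }W.\tag{7}$$

*Then*

$$\mathcal N(\{x\in W:a^*(x)\in I\})\lesssim\sqrt M\,(\ell/r)^{p+\beta/2-1}\,\mathsf L.$$

*Proof.* Apply Lemma 2 with $\tau=2$ and $\Lambda=M\ell^{\beta-2}$. Then apply Lemma 3 to each class, with $\omega/\varepsilon=14M(\ell/r)^{\beta-2}$. □

## 4.2 Arms That Cross Often

**Lemma 5.** *Let $\beta>2$ and $C_1=6k^2p^2\binom{p+k}{k}$. Split a cube $W\subseteq[0,1]^p$ of side $\ell$ into $L^p$ equal subcubes. If $h=f_i-f_j$ has a zero in the closures of more than $C_1L^{p-1}$ subcubes, then (7) holds with $M=\mathcal O(L^k)$.*

*Proof.* Rescale $W$ to the unit cube and divide $h$ by $\ell^\beta$. By Taylor's theorem, the result is $P+R$, where $P$ is a polynomial of degree at most $k$, and $R$ and its first two derivatives are $\mathcal O(1)$. It suffices to show that the coefficients of $P$ are $\mathcal O(L^k)$.

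The hypothesis forces $L>C_1$, so $\zeta=3p/L\le1$. Call a point $y$ *good* if

$$|\partial_m\partial^\alpha P(y)|\le\zeta^{-1}|\partial^\alpha P(y)|$$

for every coordinate $m$ and every multi-index $\alpha$ with $|\alpha|<k$.

A nonzero univariate polynomial $g$ of degree at most $k$ satisfies $g'(y)/g(y)=\sum_z1/(y-z)$, where the sum is over its complex roots. Hence $|g'|>|g|/\zeta$ can hold only within distance $k\zeta$ of a root, which is a set of length at most $2k^2\zeta$.

Apply this on the lines parallel to each axis, for each $\alpha$. The points that are not good have volume at most $2k^2p\binom{p+k}{k}\zeta=C_1/L$. So at most $C_1L^{p-1}$ subcubes contain no good point, and some closed subcube contains both a good point $y$ and a zero $z$ of $h$.

At $y$ we have $|\partial^\alpha P(y)|\le\zeta^{-|\alpha|}|P(y)|$ for all $\alpha$. Also $\|z-y\|_1\le p/L=\zeta/3$. Expanding $P$ around $y$ gives

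$$|P(z)-P(y)|\le(e^{1/3}-1)|P(y)|\le|P(y)|/2.$$

Thus $|P(y)|\le2|P(z)|=2|R(z)|=\mathcal O(1)$, and all derivatives of $P$ at $y$ are $\mathcal O(\zeta^{-k})$. □

*Proof of Theorem 2.* If $\beta\le1$, an arm that is optimal somewhere in a cell has gap $\mathcal O(\varepsilon)$ on the whole cell.

If $1<\beta\le2$, apply Lemma 2 to $[0,1]^p$ and all arms, with $\tau=\beta$ and $\Lambda=\mathcal O(1)$. One arm per class suffices. In both cases $\mathcal N([0,1]^p)\lesssim r^{-p}=H(\varepsilon)$.

If $\beta>2$ and $n>\varepsilon^{-1/2}$, apply Lemma 4 to $[0,1]^p$ and all arms, with $M=\mathcal O(1)$. It gives the bound $r^{-p-\beta/2+1}\mathsf L=H(\varepsilon)\mathsf L$.

It remains to treat $\beta>2$ and $n\le\varepsilon^{-1/2}$, where $H(\varepsilon)=r^{-p}n^{1-2/\beta}$.

**Scales.** Let $\ell_0\in[r,1]$ be the largest power of $1/2$ not exceeding $rn^{2/\beta}$. Put

$$\gamma=\frac{\beta/2-1}{p+k/2}.$$

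Define $\ell_\nu=2^{-e_\nu}\ell_0$, where $e_0=0$ and

$$e_{\nu+1}=\min\{e_\nu+1+\lfloor\gamma e_\nu\rfloor,\ \log_2(\ell_0/r)\}.$$

Stop at the first $\nu^*$ with $\ell_{\nu^*}=r$. The exponents grow geometrically, so $\nu^*\lesssim1+\log\mathsf L$. The ratios $L_\nu=\ell_\nu/\ell_{\nu+1}$ satisfy $L_\nu\le2(\ell_0/\ell_\nu)^\gamma$, and hence

$$L_\nu^{p+k/2}\lesssim(\ell_0/\ell_\nu)^{\beta/2-1}.\tag{8}$$

A dyadic cube of side $\ell_\nu$ is said to have level $\nu$. If $\nu<\nu^*$, it has $L_\nu^p$ children of level $\nu+1$.

**Heavy and light arms.** For a cube $W$, let $J(W)$ be the smallest interval of arms containing $a^*(W)$.

If $i<j$ both lie in $J(W)$, then $f_i-f_j$ has a zero in $W$. Indeed, some $x\in W$ has $a^*(x)\le i$, and there $f_i\ge f_j$ by concavity. Some $y\in W$ has $a^*(y)\ge j$, and there $f_i\le f_j$.

Let $W$ have level $\nu<\nu^*$. The *type* of an arm $i$ at $W$ is the set of children $W'$ with $i\in J(W')$. The sets $J(W')$ are intervals, so there are at most $2L_\nu^p+1$ types. Call a type, and each of its arms, *heavy* at $W$ if it contains more than $C_1L_\nu^{p-1}$ children. Otherwise call it *light*.

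**Contexts with a heavy optimal arm.** The difference of two arms of the same heavy type has a zero in every child of that type. By Lemma 5, the arms of this type satisfy (7) with $M=\mathcal O(L_\nu^k)$.

Apply Lemma 4 to every heavy type at every cube of level $\nu$. By (8), the contexts whose optimal arm is heavy at their level-$\nu$ cube contribute to $\mathcal N$ at most a constant times

$$\ell_\nu^{-p}L_\nu^{p+k/2}(\ell_\nu/r)^{p+\beta/2-1}\mathsf L\ \lesssim\ r^{-p}(\ell_0/r)^{\beta/2-1}\mathsf L\ \le\ H(\varepsilon)\mathsf L.$$

There are $\nu^*$ levels to sum over.

**The remaining contexts.** For each remaining $x$, the arm $a^*(x)$ is light at all cubes of levels $0,\dots,\nu^*-1$ that contain $x$. We put $a^*(x)$ itself into the menu of the cell of $x$.

Fix an arm $i$, and follow the cells that receive it in this way down from the $\ell_0^{-p}$ cubes of level $0$. At level $\nu$, such a path passes through a cube at which $i$ is light, into a child $W'$ with $i\in J(W')$. There are at most $C_1L_\nu^{p-1}$ such children. The number of cells that receive $i$ is therefore at most

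$$\ell_0^{-p}\prod_{\nu<\nu^*}C_1L_\nu^{p-1}=C_1^{\nu^*}r^{-p}\,\frac r{\ell_0}\le2C_1^{\nu^*}r^{-p}n^{-2/\beta}.$$

At most $2n$ arms occur as $a^*(x)$, and $C_1^{\nu^*}\lesssim\mathsf L^{C}$ for a constant $C$. The remaining contexts thus contribute $\mathcal O(H(\varepsilon)\mathsf L^C)$. Subadditivity completes the proof. □

# 5 Smooth Contexts with a Concave Structure

## 5.1 Algorithm and Sample Complexity

**Algorithm 2**

**Input:** $T\ge3$, $\mathcal A$, $p$, $\beta$.

1. Let $r$ be the largest power of $1/2$ with $r^\beta\le\varepsilon_T$. Put $\varepsilon=r^\beta$ and form the grid of Section 2.2.
2. Consider all triples $(Q,i,P)$ of the following form. Here $Q$ is a cell with corner $x_Q$, and $i$ is a grid arm. The polynomial $P$ has degree at most $k$ in $(x-x_Q)/r$, with coefficients in $\varepsilon\mathbb Z\cap[-C,C]$ for a sufficiently large constant $C$.
3. Create one bidder for each triple. Its arm is $i$. On $Q$ it bids $P$ clipped to $[0,1]$, and elsewhere it bids $0$.
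4. Run Algorithm 1, with $N$ equal to the bound of Theorem 2.

**Theorem 3.** *Let Assumptions 1–3 hold, with any spacing of the arms.*

*(a) Algorithm 2 has $R_T=\tilde{\mathcal O}(T\varepsilon_T)$ against adversarial contexts. For fixed $p$ and $\beta$, and given a sorted list of the arms when $n$ is finite, it uses a number of real arithmetic operations polynomial in $T$ and $\log n$ (in $T$ alone if $n=\infty$).*

*(b) For i.i.d. contexts and $\varepsilon,\delta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity $\tilde{\mathcal O}(H(\varepsilon)/\varepsilon^2)$.*

*Proof.* (a) Fix a cell $Q$ and an arm $i$. Round the coefficients of the Taylor polynomial of $f_i$, and lower its constant term by $\mathcal O(\varepsilon)$. This gives an admissible $P$ with $f_i-\mathcal O(\varepsilon)\le P\le f_i$ on $Q$. The corresponding bidder is honest, because $f_i\ge0$.

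Choose one such bidder for each arm in the menu of each cell. By Theorem 2, the hypothesis of Theorem 1 holds with $\varepsilon'=\mathcal O(\varepsilon)$ and $N=\tilde{\mathcal O}(H(\varepsilon))$.

Since $\varepsilon\gtrsim T^{-1/2}$, both $|\mathcal B|$ and $K$ are polynomial in $T$. This gives the running time. Adding the loss $2\varepsilon T$ caused by the grid, we get

$$R_T\le\mathcal O(\varepsilon T)+\tilde{\mathcal O}\big(\sqrt{TH(\varepsilon)}\big)=\tilde{\mathcal O}(T\varepsilon_T).$$

(b) For $y\ge1$ we have $H(\varepsilon/y)\le y^{p/\beta+1/2}H(\varepsilon)$. So by (a), some $T=\tilde{\mathcal O}(H(\varepsilon)/\varepsilon^2)$ gives $R_T\le\varepsilon T/4$.

The weights at the start of each round define a randomized policy. The uniform mixture of these $T$ policies has expected gap $R_T/T$. By Markov's inequality, it is $\varepsilon/2$-optimal with probability at least $1/2$.

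Produce $\lceil\log_2(2/\delta)\rceil$ independent mixtures. With probability at least $1-\delta/2$, one of them is $\varepsilon/2$-optimal. Treat the mixtures as arms of an ordinary bandit, whose rewards are $\sqrt2$-subgaussian. Median Elimination [2] with parameters $(\varepsilon/2,\delta/2)$ selects among them using $\mathcal O(\varepsilon^{-2}\log^2(1/\delta))$ further samples. □

## 5.2 Lower Bound on the Sample Complexity

**Theorem 4.** *Let the arms be equally spaced, the contexts i.i.d. uniform, and the noise standard Gaussian. There is a constant $c_0>0$ for which the following statements hold.*

*(a) For every $T$, every algorithm has $R_T\ge c_0T\varepsilon_T$ for some $f$ satisfying Assumptions 1 and 2.*

*(b) If $\varepsilon\le c_0$ and $\delta\le1/4$, every $(\varepsilon,\delta)$-PAC algorithm for this class has sample complexity at least $c_0H(\varepsilon)/\varepsilon^2$.*

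*Proof.* We use Assouad's method [20]. Let $r\le1$ be a power of $1/2$ and $\varepsilon=r^\beta$. The *core* of a cell is the concentric cube of side $r/2$. Fix a smooth bump function, and let $\psi_Q$ be its rescaled copy on the cell $Q$. It takes values in $[0,1]$, equals $1$ on the core, and is supported in the interior of $Q$.

**The moving optimum.** We first construct an integer $m\le\min\{n-1,\varepsilon^{-1/2}\}$, a function $z:[0,1]^p\to[0,m]$, and a set $\mathcal I$ of pairs $(Q,j)$ with $j\le m$ odd. They will have three properties:

1. $|\mathcal I|\gtrsim H(\varepsilon)$.
2. The sets $S_{Q,j}=\{x\in\operatorname{core}(Q):|z(x)-j+\tfrac12|\le\tfrac1{16}\}$, for $(Q,j)\in\mathcal I$, have equal volumes, and their total volume is $\gtrsim1$.
3. The function $\varepsilon mz$ has $\beta$-Hölder norm $\mathcal O(1)$.

Start with $m=\min\{n-1,\lfloor\varepsilon^{-1/2}\rfloor\}$. Let $\ell\le1$ be the smallest power of $1/2$ that is at least $rm^{2/\beta}$, and put $\bar m=mr/\ell\ge m^{1-2/\beta}/2$.

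If $\beta\le2$, or $\bar m<16$, or $\ell<4r$, then $H(\varepsilon)\lesssim r^{-p}$. In this case replace $m$ by $1$, take $z\equiv1/2$, and let $\mathcal I$ consist of all pairs $(Q,1)$.

Otherwise take $z(x)=m\chi(x_1/\ell)$, where $x_1$ is the first coordinate of $x$. Here $\chi$ is a fixed smooth $1$-periodic function into $[0,1]$ with $\chi(y)=y$ on $[1/4,3/4]$. Property 3 holds because $\varepsilon m^2\le\ell^\beta$ and $\ell\le1$.

Half of the cells lie in the region where $x_1/\ell\in[1/4,3/4]$ modulo $1$. On the core of such a cell, $z$ is affine and covers an interval of length $\bar m/2$ inside $[m/4,3m/4]$. This interval contains $[j-\frac9{16},j-\frac7{16}]$ for at least $\bar m/8$ odd values of $j$. Let $\mathcal I$ consist of these pairs $(Q,j)$. Each $S_{Q,j}$ has volume $(r/2)^{p-1}r/(8\bar m)$, so properties 1 and 2 hold.

**The reward functions.** Give the arms an affine coordinate $u\in[0,2m]$ such that $0,1,\dots,m$ are all coordinates of arms. For finite $n$, number the arms from $0$ and divide the number by $\lfloor(n-1)/m\rfloor$. For $n=\infty$, take $u=ma$.

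For $\sigma\in\{-1,1\}^{\mathcal I}$ and integers $0\le j\le2m$, put

$$f_\sigma(x,j)=\frac12+c\varepsilon\Big(2jz(x)-j^2+\frac14\sum_{Q:(Q,j)\in\mathcal I}\sigma_{Q,j}\psi_Q(x)\Big),$$

and interpolate linearly in $u$. The second differences in $j$ are negative. By property 3 and $\varepsilon m^2\le1$, Assumptions 1 and 2 hold if $c\in(0,1]$ is a small enough constant.

For $x\in S_{Q,j}$, the slope of $f_\sigma(x,\cdot)$ on $[j-1,j]$ is

$$c\varepsilon\big(2(z(x)-j+\tfrac12)+\sigma_{Q,j}/4\big).$$

It has the sign of $\sigma_{Q,j}$ and size at least $c\varepsilon/8$. Call an arm *wrong* on $S_{Q,j}$ if $\sigma_{Q,j}=1$ and $u\le j-\frac12$, or if $\sigma_{Q,j}=-1$ and $u>j-\frac12$. By concavity, a wrong arm has gap at least $c\varepsilon/16$.

For a policy and $\iota\in\mathcal I$, let $e_\iota$ be the probability of choosing a wrong arm, given that the context lies in $S_\iota$. Let $\bar e$ be the average of the $e_\iota$. The sets $S_\iota$ are disjoint, so by property 2 the expected gap of the policy is at least $c'\varepsilon\bar e$, for a constant $c'>0$.

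**Information.** Let $\sigma^\iota$ be $\sigma$ with the sign at $\iota=(Q,j)$ reversed. This changes the mean by at most $\varepsilon/2$, and only where $x\in Q$ and $|u-j|<1$. Since $j$ is odd, these regions are disjoint for different $\iota$. For an algorithm using at most $T$ samples, the chain rule for relative entropy gives

$$\sum_{\iota\in\mathcal I}\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^\iota})\le T\varepsilon^2/8.$$

Suppose that $T\varepsilon^2\le|\mathcal I|$. By the Pinsker and Jensen inequalities, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^\iota}$ is at most $1/4$ on average over $\iota$.

For a fixed policy, the values of $e_\iota$ under $\sigma$ and $\sigma^\iota$ add up to $1$. Hence, for uniformly random $\sigma$, any policy computed from at most $T$ samples satisfies

$$\mathbb E\bar e\ge3/8,\qquad\text{and therefore}\qquad\mathbb P(\bar e\ge1/8)\ge2/7>1/4.\tag{9}$$

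For (a), take $\varepsilon=r^\beta$ to be a sufficiently small constant multiple of $\varepsilon_T$. Then $T\varepsilon^2\le|\mathcal I|$ by property 1. Apply the first inequality of (9) to the policy used in each round, and sum over the rounds.

For (b), run the construction at an accuracy that is a sufficiently large constant multiple of the target accuracy, and use the second inequality of (9). □

# 6 Linear Case

We now replace Assumption 2 by the disjoint linear model. Constants in this section depend only on $D$.

**Assumption 4.** *The contexts lie in a known bounded set $\mathcal X\subset\mathbb R^D$, and $f(x,a)=\langle x,\vartheta(a)\rangle$ for unknown vectors $\vartheta(a)$.*

**Theorem 5.** *Under Assumptions 1, 3 and 4, there is an algorithm with*

$$R_T=\tilde{\mathcal O}\big(\min\{\sqrt{nT},\,T^{3/5}\}\big).$$

*Conversely, suppose that the arms are equally spaced, the contexts are i.i.d. uniform on $\mathcal X=\{1\}\times[0,1]$, and the noise is standard Gaussian. Then every algorithm has $R_T\gtrsim\min\{\sqrt{nT},T^{3/5}\}$ for some such $f$.*

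*Proof.* Let $\varepsilon$ solve $T\varepsilon^2=\min\{n,\varepsilon^{-1/2}\}$, so that $T\varepsilon$ is the claimed rate. Form the grid of Section 2.2.

As in Lemma 3, choose $x^1,\dots,x^{D'}\in\mathcal X$ such that every $x\in\mathcal X$ equals $\sum_d\lambda_d(x)x^d$ with $|\lambda_d(x)|\le2$. Then (6) holds on all of $\mathcal X$ with no error term. The rest of that proof, with $\omega=1$, gives a menu for $\mathcal X$ of size $\tilde{\mathcal O}(\varepsilon^{-1/2})$. The values of $a^*$ form a menu of size at most $2n$.

Create a bidder for each arm $i$ and each $y\in(\varepsilon\mathbb Z\cap[0,1])^{D'}$. It bids $\sum_d\lambda_d(x)y_d-2D\varepsilon$, clipped to $[0,1]$. If $y_d$ is $f(x^d,i)$ rounded down, the bidder is honest and its bid is within $4D\varepsilon$ of $f(x,i)$. Theorem 1, applied with the smaller of the two menus, gives the upper bound.

For the lower bound, use the construction of Theorem 4 at accuracy $\varepsilon/2$, with $m=\min\{n-1,\lfloor(\varepsilon/2)^{-1/2}\rfloor\}$. Treat all of $\mathcal X$ as a single cell and as its own core, with $\psi\equiv1$. Take $z(1,y)=my$, and let $\mathcal I$ consist of all odd $j\le m$.

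The functions $f_\sigma$ are then linear in the context. Each set $S_j$ has measure $1/(8m)$, and $|\mathcal I|=\lceil m/2\rceil\ge T(\varepsilon/2)^2$. So (9) applies in every round. □

# 7 Conclusion

## 7.1 Contributions of the Paper

Without contexts, concavity reduces the cost of $n$ arms to at most a polylogarithmic factor. We have shown that, for bounded means and equally spaced arms, this remains true with $\beta$-smooth contexts when $\beta\le2$. For $\beta>2$ the cost is $n^{1-2/\beta}$, and for linear contexts it is $n$, in both cases until $n$ reaches $\varepsilon^{-1/2}$.

## 7.2 Future Directions

We have not determined the logarithmic factors or the exact dependence on $\delta$. Our lower bounds concern equally spaced arms, and clustered arms may be cheaper. Unlike [1], we assume bounded means. The degree of the polynomial running time grows with $p$ and $\beta$, and we have not tested the algorithms experimentally.

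Lemma 3 and the counting of types both use the order of the arms. The corresponding law for finite arm sets in higher dimension therefore remains open.
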